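# Convexity is necessary for dimension-free Wasserstein contraction of nonlinear filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley showed that for a diffusion signal with affine contractive drift and additive noise, observed through log-concave likelihoods, the filter contracts in Wasserstein distance at a rate which depends neither on the data nor on the number $N$ of independent copies of the signal. We examine how far the signal can be generalized.

First, take a Markov chain which is not i.i.d., has a bounded, continuous, positive transition density, and has a bridge which is not log-concave. For large $N$ and any horizon between a constant and $e^{cN}$, we construct well-conditioned additive Gaussian noise and bounded data for which a bounded change of the initial state moves the filter by at least $c\sqrt N$.

Second, take an ergodic diffusion with unit diffusion coefficient whose drift has bounded derivatives of orders one to three. An exponential bound which is uniform in $N$, the log-concave likelihoods, the data and the sampling interval holds if and only if the Onsager–Machlup action is strongly convex. The supremum of the possible rates is the square root of its modulus of convexity. This condition forces the drift to be linear plus a gradient, but does not force it to be affine.

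## 1 Introduction

### 1.1 Setting

Let $f(z,z')$ be a Markov transition density on $\mathbb R^p$. The *signal* $(X_m)_{m\ge0}$ takes values in $\mathbb R^{pN}$ and consists of $N$ independent chains with transition density $f$. The *observations* $(Y_m)_{m\ge1}$ are conditionally independent given the signal, with likelihoods $g_m(X_m,y)$. The filter started from $x\in\mathbb R^{pN}$ is

$$
\pi_n(x,y_{1:n},\cdot)=\frac{\mathbf E_x\big[\mathbf 1\{X_n\in\cdot\}\prod_{m=1}^n g_m(X_m,y_m)\big]}{\mathbf E_x\big[\prod_{m=1}^n g_m(X_m,y_m)\big]},
$$

whenever the denominator is finite. Call the likelihoods *admissible* if each $x\mapsto g_m(x,y)$ is strictly positive, $C^2$ and log-concave on $\mathbb R^{pN}$. They may couple the copies. The best dimension-free Lipschitz constant of the filter is

$$
\kappa(n)=\sup\frac{W_1\big(\pi_n(x,y_{1:n},\cdot),\pi_n(x',y_{1:n},\cdot)\big)}{\|x-x'\|},
$$

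with the supremum over $N$, admissible likelihoods, data and $x\ne x'$. When the chain is the diffusion

$$
dZ_t=b(Z_t)\,dt+dB_t \tag{1.1}
$$

sampled at intervals $\Delta$, we write $f_\Delta$ and $\kappa_\Delta$.

For affine $b$ with linear part $\beta$, Whiteley [14, Thm. 1] gives $\kappa_\Delta(n)\le e^{-\lambda_{\rm sig}n\Delta}$, where $\lambda_{\rm sig}$ is the least eigenvalue of $-(\beta+\beta^T)/2$. By comparison, rates obtained from minorization, as in [4], typically deteriorate with dimension. His proof needs the signal semigroup to preserve log-concavity, and by a theorem of Kolesnikov [7] this singles out affine drifts. Kolesnikov's theorem limits the method. It leaves open whether the conclusion holds for other signals, for instance for every strongly contractive drift.

Theorem 1 shows that a single bridge which is not log-concave allows a memory time exponential in $N$, for suitably chosen data. Theorem 2 identifies the regular ergodic diffusions (1.1) for which an exponential bound on $\kappa_\Delta$ survives, uniformly in $\Delta$, and finds the optimal rate.

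The closest positive results that we know are the following. Stannat [12] proved stability for drifts of linear-plus-gradient form, observed linearly in continuous time, under convexity of an associated potential. For gradient drifts, Conforti and von Renesse [2, Thm. 1.1] showed that strong convexity of the potential $U$ in (3.2) below is equivalent to sharp contraction estimates for bridges, in a setting without observations. Nguyen and Park [9] obtained Wasserstein rates for linear detectable models.

On the negative side, Rebeschini and van Handel [11] found a phase transition in a particular infinite-dimensional binary model with model-generated data. Theorem 1 uses chosen data, but it covers a general class of signals, and the whole state is observed in additive Gaussian noise.

### 1.2 Outline of the approach

Suppose that many copies share a common factor in their observation noise. The posterior density of the factor then contains the path density of one copy raised to a large power. Any failure of log-concavity is thereby magnified into a deep double well. We make the wells exactly symmetric by using copies in pairs, and link them across time by a small proportion of further pairs. The result behaves like an Ising chain at a temperature of order $1/N$, and a Peierls argument applies. That conditioning on exceptional data can cause a phase transition is known from the study of Gibbs–non-Gibbs transitions [5]. A Peierls argument is also used in [11].

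For the upper bound in theorem 2 we couple Langevin dynamics on the space of paths, in an exponentially weighted norm. Such weights go back to Combes and Thomas [1], and were applied to gradient flows for hidden Markov models by Whiteley, Jones and Domanski [15]. The use of synchronous Langevin couplings to bound $W_\infty$ is as in Khudiakova, Maas and Pedrotti [6]. Our passage through long bridges follows [2].

### 1.3 Notation and conventions

We write $\|\cdot\|$ for Euclidean and operator norms, $\nabla^2$ for the Hessian, and $W_q$, $1\le q\le\infty$, for the Wasserstein distances. These increase with $q$ and are lower semicontinuous under weak convergence. Positive constants $c,C$ may change from line to line. Put $F=-\log f$ and

$$
S_k(z_0,\dots,z_{k+1})=\sum_{j=1}^{k+1}F(z_{j-1},z_j).
$$

We say that $f$ has *log-concave bridges* if $S_k$ is convex in $(z_1,\dots,z_k)$ for all $k\ge1$ and all $z_0,z_{k+1}$.

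## 2 Exponentially long memory without log-concave bridges

### 2.1 Main result

**Assumption 1.** The density $f$ is bounded, continuous and strictly positive, and $f(z,\cdot)$ is not the same for all $z$.

**Theorem 1.** *Let assumption 1 hold and suppose that $f$ does not have log-concave bridges. There are $c,C>0$, depending only on $f$, such that whenever $N\ge C$ and $C\le n\le e^{cN}$ one can find*

- *covariance matrices $cI\preceq\Sigma_m\preceq CI$ and data $y_m\in[-C,C]^{pN}$, for $1\le m\le n$;*
- *initial states $x,x'\in[-C,C]^{pN}$ which differ in only two of the $N$ copies,*

*for which the filter of the model $Y_m=X_m+\mathcal N(0,\Sigma_m)$ satisfies*

$$
W_1\big(\pi_n(x,y_{1:n},\cdot),\pi_n(x',y_{1:n},\cdot)\big)\ge c\sqrt N .
$$

*In particular $\kappa(n)=\infty$ for every $n\ge C$.*

### 2.2 Proof of theorem 1

We begin with three lemmas. The first produces the double well.

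**Lemma 1.** *There exist $k\ge1$, paths $\phi_{0:k+1}$ and $u_{0:k+1}$ in $\mathbb R^p$ with $u_0=u_{k+1}=0$, and $\eta\in(0,\infty)^k$, such that every minimizer of*

$$
\Psi(s)=S_k(\phi+su)+S_k(\phi-su)+\sum_{j=1}^k\eta_js_j^2,\qquad s\in\mathbb R^k,
$$

*lies in $\{-1,1\}^k$. Here $su=(0,s_1u_1,\dots,s_ku_k,0)$.*

*Proof.* Take the least $k$ for which convexity fails. By continuity there are $\phi,u$ with $S_k(\phi+u)+S_k(\phi-u)<2S_k(\phi)$. Since $F$ is bounded below, $\Psi$ is coercive. For all $\eta$ in a small cube $(0,\eta_0)^k$ we have $\min\Psi<\Psi(0)$.

The map $\eta\mapsto\min\Psi$ is concave. Choose $\eta$ in the cube at which it is differentiable. For each minimizer $s$, the vector $(s_j^2)_j$ is a supergradient, so it is the same for all minimizers.

Suppose one entry $s_j$ vanished. Then $\phi\pm su$ would agree at times $0,j,k+1$. With these three values fixed, $S_k$ is convex by minimality of $k$, which gives the contradiction $\Psi(s)\ge\Psi(0)$. We may therefore rescale each $u_j$ and $\eta_j$ to obtain $|s_j|=1$. ∎

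For ordered pairs of points $P=(z_+,z_-)$ and $Q=(z'_+,z'_-)$, set

$$
D(P,Q)=\log\frac{f(z_+,z'_+)f(z_-,z'_-)}{f(z_+,z'_-)f(z_-,z'_+)} .
$$

**Lemma 2.** *There is a sequence $P_m=(a_m+v_m,a_m-v_m)$, $m\ge0$, taking at most four values, with $D(P_{m-1},P_m)>0$ for all $m\ge1$.*

*Proof.* We first find $P,Q$ with $D(P,Q)\ne0$ and $D(Q,P)\ne0$. If some $D(P,P)\neq0$, take $Q=P$. Otherwise $F(z,z')+F(z',z)=F(z,z)+F(z',z')$ identically, which implies $D(Q,P)=-D(P,Q)$. Moreover $D$ is not identically zero, because the densities $f(z,\cdot)$ are not all proportional.

Now alternate $P$ and $Q$, reversing the order within a pair when necessary. A reversal changes the sign of $D$. ∎

The third lemma compares precise observations with exact ones, uniformly in the horizon.

**Lemma 3.** *Given $0<\tau\le H$ and $\delta\in(0,1)$, there is $\rho>0$ with the following property for every $n$. Let $\xi_0,\dots,\xi_n$ be independent, with $\mathbf P(\xi_m\notin\Xi)\le\rho$ for a measurable set $\Xi$. For $1\le m\le n$, let $h_m,h'_m$ be $[0,H]$-valued functions of $(\xi_{m-1},\xi_m)$, with $h'_m\ge\tau$ on $\Xi^2$. Then:*

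1. *Under the law reweighted by $\prod h'_m$, each event $\{\xi_m\notin\Xi\}$ has probability at most $\delta/4$.*
2. *If $h_m=h'_m$ for all $m$ outside a set $\mathcal I$, then*
$$
\frac{\mathbf E\prod h_m}{\mathbf E\prod h'_m}\le\prod_{m\in\mathcal I}e^{\delta}\,\frac{\tau\vee\sup_{\Xi^2}h_m}{\inf_{\Xi^2}h'_m}.
$$

*Proof.* Consider the event that a given interval of $l$ indices is a maximal run with $\xi_m\notin\Xi$. Fix the variables outside the interval, and compare with the event that all those inside belong to $\Xi$. At most $l+1$ factors are involved, so the reweighted probability is at most $(\rho/(1-\rho))^l(H/\tau)^{l+1}$. At most $l$ such intervals contain a given index. Summing over $l$ proves the first claim for small $\rho$.

For the second, increase $h_m$ to $h_m\vee\tau$ for $m\in\mathcal I$, and then replace these factors by $h'_m$ one at a time. The first claim applies to every intermediate product. Each replacement multiplies the expectation by a reweighted mean of $h'_m/(h_m\vee\tau)$. This mean is at least $(1-\delta/2)\inf_{\Xi^2}h'_m/(\tau\vee\sup_{\Xi^2}h_m)$, and $1-\delta/2\ge e^{-\delta}$. ∎

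The rest of the proof has three steps.

1. Section 2.3 defines Gaussian observation noise containing one factor $s^t\in\mathbb R^k$ for each time $t<n$.
2. Propositions 1 and 2 show that, with high posterior probability, every factor is near $\{-1,1\}^k$ and that distinguished coordinates of the factors all have the same sign.
3. At the end of section 2.4, two copies bias this common sign, and a positive proportion of the copies reveal it at time $n$.

### 2.3 An observation model with common factors

Let $n\ge k+1$ and $L=2k+1$. With $\xi$ standard Gaussian in $\mathbb R^p$, put $\hat f(z)=\mathbf Ef(z,\xi)$. By lemma 2 the two functions $f(a_{n-1}\pm v_{n-1},\cdot)$ are not proportional. Hence there is a 1-Lipschitz $\theta:\mathbb R^p\to[-1,1]$ for which the continuous function

$$
\bar\theta(z)=\mathbf E[\theta(\xi)f(z,\xi)]/\hat f(z)
$$

is larger at $a_{n-1}+v_{n-1}$ than at $a_{n-1}-v_{n-1}$. Four choices of $\theta$ suffice for all $n$. The following constants, chosen in order, therefore depend only on $f$.

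(a) Write $P_m(\zeta)=(a_m+\zeta v_m,a_m-\zeta v_m)$. Choose $J,r\in(0,1/2)$ so that for all $m$ and all $\zeta,\zeta'\in[1-r,1+r]$,

$$
D(P_{m-1}(\zeta),P_m(\zeta'))\ge J,\qquad \bar\theta(a_{n-1}+\zeta v_{n-1})-\bar\theta(a_{n-1}-\zeta v_{n-1})\ge J. \tag{2.1}
$$

(b) Let $\mathcal G=\{s:||s_j|-1|\le r\text{ for all }j\}$, $\Psi_*=\min\Psi$ and $\omega=\inf_{\mathcal G^c}\Psi-\Psi_*$. Lemma 1 and coercivity give $\omega>0$.

(c) Let $H=(\sup f)^2$. Define $\Psi^-(s)=\Psi(s)$ on $[-R,R]^k$ and $\Psi^-(s)=\sum\eta_js_j^2-(k+1)\log H$ elsewhere. Choose $R\ge2$ so large that $\Psi^-\ge\Psi_*+\omega$ on $\mathcal G^c$.

(d) Let $K$ be a closed ball containing the unit neighbourhoods of $0$, $\phi_j+\zeta u_j$ and $a_m+\zeta v_m$, for all $j,m$ and $|\zeta|\le R$. Put $\tau=(\min_{K^2}f\wedge\min_K\hat f)^2$.

(e) Choose $\alpha\in(0,1)$ and then $\delta\in(0,1)$ with

$$
2\alpha\log(eH/\tau)\le\omega/8,\qquad 3(k+1)\delta\le\omega/8,\qquad 3(L+1)\delta\le\alpha J/2. \tag{2.2}
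$$

(f) Let $\Xi$ be the centred ball of radius $\epsilon^{-1/2}$ in $\mathbb R^{2p}$. Choose $\epsilon\in(0,1)$ so small that $\Xi$ has standard Gaussian measure at least $1-\rho$, with $\rho$ from lemma 3. Require also that $F$, $\log\hat f$ and $\bar\theta$ change by at most $\delta/2$ when each argument moves by at most $\sqrt\epsilon$ within $K$.

Put $M=\lfloor N/(2L+2)\rfloor$ and $M'=\lfloor\alpha M\rfloor$. Form groups $1,\dots,L$ of $M$ pairs of copies each, and a group $0$ of $M'$ pairs. Any remaining copies start at zero and are observed independently, with unit noise and zero data. They play no further part.

Let $s=(s^t_j)$, for $1\le t<n$ and $1\le j\le k$, have independent entries $s^t_j\sim\mathcal N(0,(2M\eta_j)^{-1})$. Set

$$
j(t)=t\wedge k,\qquad \zeta_t=s^t_{j(t)},\qquad I_t=\{t-j(t),\dots,t-j(t)+k+1\}.
$$

The window $I_t$ is contained in $[0,n]\cap[t-k,t+k]$. Assign it to the group $i\in\{1,\dots,L\}$ with $i\equiv t \pmod L$. The windows assigned to one group are then disjoint. Each group receives a centre $y_m^i$ and a displacement $d^i_m$, as follows.

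- If $I_t$ is assigned to $i$ and $m=t-j(t)+j\in I_t$, then $y^i_m=\phi_j$ and $d^i_m=(s^tu)_j$. Outside its windows, group $i\geq 1$ has $y^i_m=d^i_m=0$.
- In group $0$, $y^0_m=a_m$ for $0\le m<n$ and $d^0_m=\zeta_mv_m$ for $1\le m<n$. Also $d^0_0=d^0_n=y^0_n=0$.

A pair $(X^+,X^-)$ in group $i$ is observed as

$$
Y^\pm_m=X^\pm_m\mp d^i_m-\epsilon\xi^\pm_m,
$$

where the $\xi^\pm_m$ are standard Gaussian, independent over copies and times. The one exception is group $0$ at time $n$, where $\epsilon$ is replaced by $1$. The realized data are $Y^\pm_m=y^i_m$.

Each $s^t_j$ enters at just one time, so the noise is Gaussian and independent over time. Its covariance is a diagonal matrix with entries $\epsilon^2$ or $1$, plus at most $L$ terms of rank one. In each such term a factor of variance $O(1/M)$ multiplies a vector of squared length $O(M)$. Thus $cI\preceq\Sigma_m\preceq CI$.

In the initial state $x'$, both members of every pair start at $y^i_0$. The state $x$ is the same, except that one *marked* pair in group $0$ starts at $(a_0+v_0,a_0-v_0)$. For that pair we set $d_0^0=v_0$.

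### 2.4 The posterior distribution of the factors

Start the signal from $x$. For one pair write $z^\pm_m=y^i_m\pm d^i_m+\epsilon\xi^\pm_m$, with $\xi_0=0$, and define the edge weights

$$
h_m=f(z^+_{m-1},z^+_m)\,f(z^-_{m-1},z^-_m),\qquad 1\le m\le n.
$$

In group $0$ the last weight is instead $h_n=\hat f(z^+_{n-1})\hat f(z^-_{n-1})$. Let $\mathcal Z_i(s)=\mathbf E\prod_mh_m$, the expectation being over $\xi$, and let $\mathcal Z_*(s)$ be the same quantity for the marked pair. By Bayes' rule the pairs are independent given $s$ and the data, and $s$ has posterior density

$$
\varrho(s)\propto e^{-M\sum_{t,j}\eta_j(s^t_j)^2}\,\mathcal Z_*(s)\,\mathcal Z_0(s)^{M'-1}\prod_{i=1}^L\mathcal Z_i(s)^M .
$$

Suppose the entries of $s$ appearing in $h_m$ have modulus at most $R$. Then by (d) and (f), on $\Xi^2$ the weight $h_m$ is at least $\tau$ and is within a factor $e^{\pm\delta}$ of its *noiseless value*, obtained by putting $\xi=0$.

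**Proposition 1.** *Under $\varrho$, the probability that $s^t\notin\mathcal G$ for some $t$ is at most $(1+Ce^{-M\omega/2})^n-1$.*

*Proof.* Let $\mathcal B=\{t:s^t\notin\mathcal G\}$. Obtain $\tilde s$ by replacing each $s^t$, $t\in\mathcal B$, with any point of $\mathcal G'=\{\Psi\le\Psi_*+\omega/8\}$. This is a subset of $\mathcal G$ of positive volume. Apply lemma 3 with $h$ built from $s$ and $h'$ built from $\tilde s$.

Each $t\in\mathcal B$ affects the $k+1$ edges inside $I_t$ in one group. Together with the Gaussian prior, these contribute at most

$$
\exp\big\{M[3(k+1)\delta+\Psi(\tilde s^t)-\Psi^-(s^t)]\big\}
$$

to $\varrho(s)/\varrho(\tilde s)$. Here we compare with noiseless values if $s^t\in[-R,R]^k$, and use $h_m\le H$ otherwise. It also affects two edges in each pair of group $0$, which contribute at most $(eH/\tau)^{2M'}$ in total. By (2.2),

$$
\varrho(s)\le\varrho(\tilde s)\prod_{t\in\mathcal B}\exp\big\{M[3\omega/8+\Psi_*-\Psi^-(s^t)]\big\}.
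$$

Average over the replacement points and integrate over $s$. Since $\int_{\mathcal G^c}e^{-M(\Psi^--\Psi_*)}\le Ce^{-(M-1)\omega}$, a given set $\mathcal B$ occurs with probability at most $(Ce^{-M\omega/2})^{|\mathcal B|}$. Now sum over nonempty $\mathcal B$. ∎

**Proposition 2.** *For $2\le t<n$, the probability under $\varrho$ that all the factors lie in $\mathcal G$ and $\zeta_{t-1}\zeta_t<0$ is at most $e^{1-\alpha JM/2}$.*

*Proof.* For such an $s$, let $\tilde s$ be obtained by reversing the sign of $s^{t'}$ for all $t'\ge t$. This map preserves Lebesgue measure.

For a pair in group $0$, exchange the integration variables $\xi^+_m$ and $\xi^-_m$ for $m\ge t$ in the expectation associated with $\tilde s$. The weights for $s$ and $\tilde s$ then agree except at edge $t$. By (2.1), the noiseless value there is larger for $\tilde s$ by a factor of at least $e^J$. Lemma 3 gives $\mathcal Z_0(s)\le e^{3\delta-J}\mathcal Z_0(\tilde s)$, and likewise for $\mathcal Z_*$.

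In a group $i\ge1$, either nothing changes, or the displacement is reversed at all times after the start of some window. At that starting time the displacement is zero. Exchanging $\xi^\pm$ at all later times again leaves just one altered edge, and its noiseless value is unchanged. Thus $\mathcal Z_i(s)\le e^{3\delta}\mathcal Z_i(\tilde s)$.

Altogether $\varrho(s)\le e^{3\delta(L+1)M-JM'}\varrho(\tilde s)$. Use (2.2) and integrate. ∎

*Completion of the proof of theorem 1.* Let $\Omega$ be the event that all the factors lie in $\mathcal G$ and all the $\zeta_t$ are positive. For small $c$, the two propositions show that $\Omega\cup(-\Omega)$ has probability $1-o(1)$ as $N\to\infty$, uniformly in $n\le e^{cN}$.

Exchanging the members of a pair shows that every $\mathcal Z_i$ is even. For the marked pair this exchange alters only the first edge. Lemma 3 and (2.1) therefore give

$$
\varrho(-s)\le e^{3\delta-J}\varrho(s)\le e^{-J/2}\varrho(s),\qquad s\in\Omega. \tag{2.3}
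$$

In particular $\Omega$ has probability at least $1/2-o(1)$.

For an unmarked pair in group $0$, let $T(s)$ be the conditional mean of $\theta(X^+_n)-\theta(X^-_n)$ given $s$ and the data. It equals the conditional mean of $\bar\theta(X^+_{n-1})-\bar\theta(X^-_{n-1})$. The function $T$ is odd and $|T|\le2$. The first part of lemma 3, with (f) and (2.1), gives $T\ge J-2\delta\ge J/2$ on $\Omega$. By (2.3),

$$
\int T\varrho\ \ge\ \frac J4\,(1-e^{-J/2})-o(1).
$$

Finally, let $\Theta=(2(M'-1))^{-1/2}\sum[\theta(X^+_n)-\theta(X^-_n)]$, summed over the unmarked pairs in group $0$. This is a bounded 1-Lipschitz function of $X_n$. Its mean under the filter started from $x$ is $\sqrt{(M'-1)/2}\int T\varrho\ge c\sqrt N$ for large $N$. Its mean under the filter started from $x'$ is zero, because the posterior density of $s$ is then even. ∎

### 2.5 Discussion of theorem 1

#### 2.5.1 Data generated by the model

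The exponential time scale is proved only for the data constructed above. However, restricting to model-generated data does not restore a dimension-free Lipschitz bound.

**Corollary 1.** *Under the hypotheses of theorem 1, fix $n\ge C$ and $\Lambda>1$. There exist $N$, a model $Y_m=X_m+\mathcal N(0,\Sigma_m)$ with $cI\preceq\Sigma_m\preceq CI$, and a state $x^\star$ such that, when the data are generated from $X_0=x^\star$, with probability at least $1-1/\Lambda$,*

$$
\sup_{x\ne x^\star}\frac{W_1\big(\pi_n(x,Y_{1:n},\cdot),\pi_n(x^\star,Y_{1:n},\cdot)\big)}{\|x-x^\star\|}>\Lambda .
$$

*Proof.* In a large enough model from section 2.3, the two means of $\Theta$ differ by more than $\Lambda\|x-x'\|$. They are continuous in the data. So the inequality holds on an open set of data, which has positive probability when $X_0=x'$.

Take many independent replicas of this model, all started from $x'$. With probability at least $1-1/\Lambda$, the data of some replica fall in the open set. Change the initial state of that replica to $x$. ∎

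#### 2.5.2 Example: Gaussian autoregressions

Let $f(z,\cdot)$ be the density of $\mathcal N(a(z),I)$, with $a$ continuous. If the bridges are log-concave, then $z_1\mapsto\|z_1-a(z_0)\|^2+\|z_2-a(z_1)\|^2$ is convex. Put $z_2=te$, subtract $t^2\|e\|^2$, divide by $|t|$ and let $t\to\pm\infty$. This shows that $\langle e,a\rangle$ is both convex and concave for every $e$.

Hence theorem 1 applies to *every* continuous non-affine $a$, however small its Lipschitz constant. For diffusions the dividing line is different, as the next section shows.

## 3 The optimal dimension-free rate for diffusion signals

### 3.1 Main result

**Assumption 2.** The drift $b$ in (1.1) is $C^3$, with bounded derivatives of orders one, two and three. There is a probability measure $\mu$ to which the law of $Z_t$ converges weakly from every starting point.

The Onsager–Machlup action of a path $\phi$ over a bounded time interval is

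$$
S(\phi)=\frac12\int\big(\|\dot\phi_t-b(\phi_t)\|^2+\operatorname{div}b(\phi_t)\big)\,dt .
$$

For smooth $\phi:\mathbb R\to\mathbb R^p$ and smooth, compactly supported $u$, its second variation is

$$
\mathcal Q(\phi,u)=\int\Big(\|\dot u-\nabla b(\phi)u\|^2-\big\langle\dot\phi-b(\phi),\nabla^2b(\phi)[u,u]\big\rangle+\tfrac12\nabla^2(\operatorname{div}b)(\phi)[u,u]\Big)dt. \tag{3.1}
$$

Its modulus of convexity is

$$
\Gamma=\inf\Big\{\mathcal Q(\phi,u):\int\|u\|^2dt=1\Big\}\in[-\infty,\infty).
$$

**Theorem 2.** *Let assumption 2 hold.*

1. *If $\Gamma<0$, then $f_\Delta$ satisfies the hypotheses of theorem 1 for all sufficiently small $\Delta$.*
2. *If $\Gamma>0$ and $0<\gamma<\sqrt\Gamma$, there is $C=C(b,\gamma)$ such that for all $N,\Delta,n$, all admissible likelihoods, all data and all $x,x'$,*
$$
W_\infty\big(\pi_n(x,y_{1:n},\cdot),\pi_n(x',y_{1:n},\cdot)\big)\le Ce^{-\gamma n\Delta}\|x-x'\| .
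$$
*If in addition $b$ is a gradient, this holds with $C=1$ and $\gamma=\sqrt\Gamma$.*
3. *If $\Gamma\ge0$ and $\gamma>\sqrt\Gamma$, then $\inf_{n\geq 1}e^{\gamma n\Delta}\kappa_\Delta(n)>0$ for all sufficiently small $\Delta$.*

Consequently there are $C,\gamma>0$ with $\kappa_\Delta(n)\le Ce^{-\gamma n\Delta}$ for all $\Delta$ and $n$ if and only if $\Gamma>0$. In that case the supremum of such $\gamma$ is $\sqrt\Gamma$.

### 3.2 Proof of theorem 2

We first show that finiteness of $\Gamma$ determines the form of the drift.

**Proposition 3.** *If $\Gamma>-\infty$, then $b(z)=Az-\nabla V(z)$ for a skew-symmetric matrix $A$ and a function $V$. With*

$$
U(z)=\tfrac12\big(\|b(z)\|^2+\operatorname{div}b(z)-\|Az\|^2\big), \tag{3.2}
$$

*one has $\nabla^2U\succeq(\Gamma-\|A\|^2)I$ and*

$$
\mathcal Q(\phi,u)=\int\big(\|\dot u-Au\|^2+\nabla^2U(\phi)[u,u]\big)\,dt. \tag{3.3}
$$

*For any gradient drift, $\Gamma=\inf_z\lambda_{\min}(\nabla^2U(z))$, where $A=0$.*

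*Proof.* Let $\ell$ be a smooth loop of period one, $e$ a unit vector, and $\chi$ a scalar test function with $\int\chi^2=1$. Put $\phi_t=\ell(\omega t)$ and $u=\chi e$. By (3.1),

$$
\mathcal Q(\phi,u)/\omega\longrightarrow-\oint_\ell\langle\partial_e^2b,dz\rangle\qquad\text{as }\omega\to\pm\infty.
$$

Since $\Gamma>-\infty$, every such loop integral vanishes. So $\partial_e^2b$ is a gradient, and $\partial_e^2(\nabla b-\nabla b^T)=0$. The matrix $\nabla b-\nabla b^T$ is thus bounded and affine on every line, so it is a constant $2A$. Hence $b-Az$ is a gradient.

For any drift of this form, the integrand of $S$ equals $\frac12\|\dot\phi-A\phi\|^2+U(\phi)+\frac{d}{dt}V(\phi)$, which gives (3.3). Taking $\phi\equiv z$ and $u=\chi e$ with $\int\dot\chi^2\to0$ yields $\Gamma\le\|Ae\|^2+\nabla^2U(z)[e,e]$. Together with (3.3), this proves the remaining claims. ∎

For drifts of this form, Girsanov's theorem and Itô's formula show that the law of (1.1) on $[0,T]$ has density

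$$
\exp\Big(V(Z_0)-V(Z_T)-\int_0^TU(Z_t)\,dt\Big) \tag{3.4}
$$

with respect to the law of the *reference process* $dZ_t=AZ_t\,dt+dB_t$. The latter has transitions $\mathcal N(e^{tA}z,tI)$. The function $U$ grows at most quadratically, and its first two derivatives grow at most linearly.

We use the following published estimate ([3, Thm. 1.1] and [8, Thm. 1.2]). If $b$ is Lipschitz with flow $\vartheta_t$, then $f_t$ is continuous, and for each $T$ there is $C$ such that for $0<t\le T$,

$$
C^{-1}t^{-p/2}e^{-C\|z'-\vartheta_t(z)\|^2/t}\le f_t(z,z')\le Ct^{-p/2}e^{-\|z'-\vartheta_t(z)\|^2/(Ct)}. \tag{3.5}
$$

Since $\|\vartheta_t(z)\|\to\infty$ as $\|z\|\to\infty$, every $f_\Delta$ satisfies assumption 1. Write $F_\Delta=-\log f_\Delta$. The next expansion is classical, and we include a proof that allows unbounded drift.

**Lemma 4.** *As $\Delta\to0$, locally uniformly in $(z,v)$,*

$$
F_\Delta(z,z+\Delta v)=\frac p2\log(2\pi\Delta)+\frac\Delta2\big(\|v-b(z)\|^2+\operatorname{div}b(z)\big)+O(\Delta^{3/2}).
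$$

*Proof.* Let $\bar f_t$ be the transition density for the affine drift $\bar b(w)=b(z)+\nabla b(z)(w-z)$. The Gaussian density $\bar f_\Delta(z,\cdot)$ has mean $z+\Delta b(z)+O(\Delta^2)$ and covariance $\Delta I+\frac{\Delta^2}2(\nabla b+\nabla b^T)(z)+O(\Delta^3)$. The expansion therefore holds for $\bar f_\Delta$.

Duhamel's formula, applied to test functions, gives for almost every $z'$

$$
|f_\Delta-\bar f_\Delta|(z,z')\le C\int_0^\Delta\!\!\int f_t(z,w)\|w-z\|^2\,\|\nabla_w\bar f_{\Delta-t}(w,z')\|\,dw\,dt .
$$

By (3.5), the function $w\mapsto f_t(z,w)\|w-z\|^2$ has $L^1$ norm $O(t)$ and supremum $O(t^{1-p/2})$. The gradient has $L^1$ norm $O((\Delta-t)^{-1/2})$ and supremum $O((\Delta-t)^{-(p+1)/2})$.

Splitting the time integral at $\Delta/2$ gives the bound $O(\Delta^{(3-p)/2})$, which extends to every $z'$ by continuity. As $\bar f_\Delta(z,z+\Delta v)\ge c\Delta^{-p/2}$, the lemma follows. ∎

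*Proof of part 1 of theorem 2.* Choose $\phi,u$ with $\mathcal Q(\phi,u)<0$ and $u$ supported in $(0,T)$. After scaling $u$ down, $S(\phi+u)+S(\phi-u)-2S(\phi)<0$. Sample these three paths at times $j\Delta$, $0\le j\le k+1=\lceil T/\Delta\rceil$. They have common endpoints. By lemma 4 the corresponding second difference of $S_k$ converges to that of $S$, so it is negative for small $\Delta$. ∎

Parts 2 and 3 are proved in the next two sections.

### 3.3 A weighted coupling on path space

Let $0<\gamma<\sqrt\Gamma$. Choose $C_0>0$ with $\nabla^2U\succeq-C_0I$ everywhere and $\nabla^2U(0)\preceq C_0I$. For $\epsilon>0$ put

$$
U_\epsilon(z)=U(z)+\epsilon\|z\|^4,\qquad \lambda(u)=\min\big\{\nabla^2U(z)[u,u]:\|z\|^2\le C_0/(2\epsilon)\big\}.
$$

The function $U_\epsilon$ is bounded below. Outside the indicated ball, $\nabla^2U_\epsilon\succeq C_0I$. Hence for all $z,u,u'$,

$$
\nabla^2U_\epsilon(z)[u,u]\ge\lambda(u),\qquad|\lambda(u)|\le C_0\|u\|^2,\qquad|\lambda(u)-\lambda(u')|\le C_\epsilon\|u-u'\|(\|u\|+\|u'\|). \tag{3.6}
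$$

Extend $U$, $U_\epsilon$ and $\lambda$ to $\mathbb R^{pN}$ by summing over copies, and let $A$ act on each copy. Then (3.6) still holds. For $h\in(0,1)$, $O=e^{hA}$ and a finitely supported sequence $(u_j)$ in $\mathbb R^{pN}$, set

$$
\mathcal K(u)=h^{-1}\sum_j\|u_j-Ou_{j-1}\|^2,\qquad\mathcal L(u)=h\sum_j\|u_j\|^2 .
$$

**Lemma 5.** *There is $\delta=\delta(b,\gamma)>0$ such that, for each $\epsilon$ and all sufficiently small $h$, every such sequence satisfies*

$$
\mathcal K(u)+h\sum_j\lambda(u_j)\ge\delta\,\mathcal K(u)+(\gamma^2+2\delta)\,\mathcal L(u).
$$

*Proof.* In (3.3), take $\phi$ to be a smoothed step function in the ball which nearly attains the minimum defining $\lambda(u_t)$. This gives

$$
\int\big(\|\dot u-Au\|^2+\lambda(u)\big)\,dt\ge\Gamma\int\|u\|^2dt.
$$

The inequality extends to compactly supported Lipschitz $u$ by mollification, and to $N$ copies by summation. Choose $\delta<1/2$ with $(1-2\delta)\Gamma-2\delta C_0\ge\gamma^2+3\delta$. Then

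$$
\int\big((1-2\delta)\|\dot u-Au\|^2+\lambda(u)\big)\,dt\ge(\gamma^2+3\delta)\int\|u\|^2dt.
$$

Apply this to the interpolation $u(jh+t)=e^{tA}[(1-t/h)u_j+(t/h)O^{-1}u_{j+1}]$, $0\le t\le h$. It satisfies $\int\|\dot u-Au\|^2=\mathcal K(u)$. Its squared $L^2$ distance from the step function with values $u_j$ is at most $Ch^2(\mathcal K+\mathcal L)$.

By (3.6), replacing the other two integrals by sums costs at most $C_\epsilon h(\mathcal K+\mathcal L)$. For small $h$ this is at most $\delta(\mathcal K+\mathcal L)$. ∎

*Proof of part 2 of theorem 2.* Fix a multiple $T>n\Delta$ of $\Delta$ and a point $z^*\in\mathbb R^{pN}$. Let $h$ divide $\Delta$, and put $l=T/h$ and $j_*=n\Delta/h$. With $z_0=x$ and $z_l=z^*$, define

$$
\mathcal H_x(z_1,\dots,z_{l-1})=\sum_{j=1}^l\frac{\|z_j-Oz_{j-1}\|^2}{2h}+h\sum_{j=1}^{l-1}U_\epsilon(z_j)-\sum_{m=1}^n\log g_m(z_{m\Delta/h},y_m).
$$

This function is $C^2$, and for small $h$ it is strongly convex by lemma 5. Let $\nu_{j_*}=1$ and $\nu_j=h$ otherwise. The Langevin equations

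$$
dz_j=-\nu_j^{-1}\nabla_j\mathcal H_x(z)\,dt+(2/\nu_j)^{1/2}dB^j_t,\qquad 0<j<l,
$$

have a global solution, which converges in law to the density proportional to $e^{-\mathcal H_x}$.

Run the equations for $x$ and $x'$ from the same point with the same Brownian motions, and let $u_j$ be the difference of the solutions. It is differentiable in time, with $u_0=x-x'$ and $u_l=0$. We measure the amount by which it exceeds a barrier:

$$
\chi_j=\|x-x'\|(1-jh)_+^2,\qquad v_j=\big(1-\chi_j/\|u_j\|\big)_+u_j,\qquad w_j=e^{\gamma jh}v_j,\qquad\mathcal E=\sum_j\nu_j\|w_j\|^2 .
$$

Here $v_j=0$ if $u_j=0$. Note that $v_0=v_l=0$ and $\|u_j-v_j\|\le\chi_j$. If $v_j\ne0$, then $u_j-v_j$ has length $\chi_j$ and the same direction as $v_j$.

By (3.6), the orthogonality of $O$ and the log-concavity of the likelihoods,

$$
-\nu_j\langle v_j,\dot u_j\rangle\ge h^{-1}\langle v_j,2v_j-Ov_{j-1}-O^Tv_{j+1}\rangle+h\lambda(v_j)+h\sigma_j\|v_j\|, \tag{3.7}
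$$

where

$$
\sigma_j=h^{-2}(2\chi_j-\chi_{j-1}-\chi_{j+1})+\chi_j\min_{\|e\|=1}\lambda(e)\ \ge\ -(2+C_0)\|x-x'\|\mathbf 1\{jh\le2\}.
$$

Multiply (3.7) by $e^{2\gamma jh}$ and sum over $j$. The left side becomes $-\dot{\mathcal E}/2$. The first term on the right becomes

$$
\frac2h\sum_j\big(\|w_j\|^2-\cosh(\gamma h)\langle w_j,Ow_{j-1}\rangle\big)\ \ge\ \mathcal K(w)-(\gamma^2+\delta)\mathcal L(w)
$$

for small $h$. Lemma 5 and the Cauchy–Schwarz inequality now give

$$
\dot{\mathcal E}\le-2\delta\big(\mathcal K(w)+\mathcal L(w)\big)+C\|x-x'\|\mathcal L(w)^{1/2},
$$

with $C=C(b,\gamma)$. Summing the increments of $\|w_j\|^2$ shows that $\|w_{j_*}\|^2\le2(\mathcal K\mathcal L)^{1/2}$. So $\mathcal L\le\mathcal E\le2(\mathcal K+\mathcal L)$, and

$$
\dot{\mathcal E}\le-\delta\mathcal E+C\|x-x'\|\mathcal E^{1/2}.
$$

Initially $\mathcal E=0$, so $\mathcal E^{1/2}\le C\|x-x'\|/\delta$ at all times. Therefore, almost surely,

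$$
\|u_{j_*}\|\le\chi_{j_*}+e^{-\gamma n\Delta}\mathcal E^{1/2}\le C(b,\gamma)\,e^{-\gamma n\Delta}\|x-x'\|. \tag{3.8}
$$

If $b$ is a gradient, then $\lambda(u)\ge\Gamma\|u\|^2$. In that case use instead $\chi_j=\|x-x'\|e^{-\gamma jh}$. For small $h$ all the $\sigma_j$ are nonnegative, so $\mathcal E\equiv0$ and (3.8) holds with constant $1$.

By lower semicontinuity, (3.8) bounds the $W_\infty$ distance between the $j_*$-th marginals of the two invariant laws. It remains to pass to the filter by further weak limits.

Those marginals are the laws at time $n\Delta$ of the reference bridges from $x$ and $x'$ to $z^*$, reweighted by $\exp(-h\sum_jU_\epsilon(Z_{jh}))\prod_mg_m$. As $h\to0$, the sum may be replaced by an integral. This follows by dominated convergence, because $U_\epsilon$ is bounded below and each log-concave $g_m$ grows at most exponentially.

Next let $\epsilon\downarrow0$, using monotone convergence. By (3.4), for almost every $z^*$ the limit starting from $x$ is the normalization of

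$$
\pi_n(x,y_{1:n},dz)\,f^{\otimes N}_{T-n\Delta}(z,z^*).
$$

We can choose one $z^*$ which works for $x$, $x'$ and all multiples $T$ of $\Delta$. The function $f_1^{\otimes N}(\cdot,z^*)$ is bounded, continuous and positive. Assumption 2 and the Chapman–Kolmogorov equation thus show that $f^{\otimes N}_{T-n\Delta}(\cdot,z^*)$ converges boundedly and pointwise to a positive constant as $T\to\infty$.

The bound therefore holds for the filters. In the gradient case, finally let $\gamma\uparrow\sqrt\Gamma$. ∎

### 3.4 Optimality of the rate

*Proof of part 3 of theorem 2.* By proposition 3 and (3.4), for small $\Delta$,

$$
F_\Delta(z,z')=\frac p2\log(2\pi\Delta)+\frac{\|z'-e^{\Delta A}z\|^2}{2\Delta}+V(z')-V(z)+\Delta R_\Delta(z,z'), \tag{3.9}
$$

where, with $\mathsf b$ a standard Brownian bridge on $[0,1]$,

$$
R_\Delta(z,z')=-\frac1\Delta\log\mathbf E\exp\Big(-\Delta\int_0^1U\Big(e^{t\Delta A}\big[(1-t)z+te^{-\Delta A}z'+\sqrt\Delta\,\mathsf b_t\big]\Big)dt\Big).
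$$

The growth bounds on $U$ and the Gaussian tail of $\sup_t\|\mathsf b_t\|$ justify differentiating twice under the expectation. They also show that $R_\Delta$ converges to $\int_0^1U((1-t)z+tz')\,dt$ in $C^2$ on compact sets as $\Delta\to0$.

Choose $\phi,u$ with $u$ supported in $(0,T)$, $\int\|u\|^2=1$ and $\mathcal Q(\phi,u)<\gamma^2$. Let $l=\lceil T/\Delta\rceil$. Write $\phi_i,u_i$ for their values at $i\Delta$, $0\le i<l$, and extend these sequences with period $l$. For small $\Delta$ we have $u_{l-1}=u_0=0$, so the last term of

$$
\mathcal F(s,s')=\sum_{i=1}^lF_\Delta(\phi_{i-1}+su_{i-1},\ \phi_i+s'u_i)
$$

is constant. Denote derivatives at the origin by subscripts, and put $a=-\mathcal F_{ss'}$. The terms in $V$ cancel when $s=s'$, so (3.9) and (3.3) give

$$
\Delta^2a\to1,\qquad\mathcal F_{ss}+\mathcal F_{s's'}-2a\to\mathcal Q(\phi,u)\qquad\text{as }\Delta\to0.
$$

Fix any $\Delta$ small enough that

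$$
a>0,\qquad\mathcal F_{ss}+\mathcal F_{s's'}<2a\cosh(\gamma\Delta). \tag{3.10}
$$

Take $N=lM$. Let $\Phi_j$ and $E_j$ in $\mathbb R^{pN}$ list the vectors $\phi_{i+j}$ and $u_{i+j}/\sqrt M$ respectively, for $1\le i\le l$, each repeated $M$ times. The norm $\|E_j\|>0$ is independent of $j$ and $M$.

Let $q_j$ be convex quadratic polynomials, to be chosen. Push $e^{-q_j(\zeta)}\mathbf 1\{|\zeta|\le R\}d\zeta$ forward under $\zeta\mapsto\Phi_j+\zeta E_j$, and convolve with $\mathcal N(0,\epsilon I)$. The resulting function is smooth, positive and integrable. It is log-concave because marginals of log-concave functions are log-concave [10]. Up to a constant it is therefore an admissible likelihood, that of an additive-noise model, and we use it at time $j$.

Start from $\Phi_0+\zeta_0E_0$, with $\zeta_0\in\{0,1\}$. As $\epsilon\to0$, the filter converges weakly to the law of $\Phi_n+\zeta_nE_n$, where $\zeta_{1:n}\in[-R,R]^n$ has density proportional to

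$$
\exp\Big(-\sum_{j=1}^n\big[M\mathcal F(\zeta_{j-1}/\sqrt M,\zeta_j/\sqrt M)+q_j(\zeta_j)\big]\Big).
$$

By lower semicontinuity of $W_1$, the means of $\zeta_n$ for the two values of $\zeta_0$ differ by at most $\kappa_\Delta(n)$.

Expand $\mathcal F$ to second order. Choose the linear part of $q_j$ to cancel the first-order term in $\zeta_j$. By (3.10), its quadratic part can be chosen to raise the coefficient of $\zeta_j^2/2$ to $2a\cosh(\gamma\Delta)$ for $j<n$. For $j=n$, raise it to $ad$, where $d=2\vee(\mathcal F_{s's'}/a)$. These choices do not depend on $\zeta_0$.

Let $M\to\infty$ and then $R\to\infty$. The means converge to those of a Gaussian vector whose precision matrix is tridiagonal and strictly diagonally dominant, with off-diagonal entries $-a$. These limiting means satisfy

$$
\bar\zeta_0=\zeta_0,\qquad\bar\zeta_{j-1}+\bar\zeta_{j+1}=2\cosh(\gamma\Delta)\,\bar\zeta_j\quad(0<j<n),\qquad\bar\zeta_{n-1}=d\,\bar\zeta_n .
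$$

They vanish when $\zeta_0=0$. When $\zeta_0=1$, solving the recursion backwards from $n$ gives $1\le Ce^{\gamma n\Delta}|\bar\zeta_n|$, with $C$ independent of $n$. Hence $\kappa_\Delta(n)\ge C^{-1}e^{-\gamma n\Delta}$. ∎

### 3.5 Discussion of theorem 2

Under assumption 2, proposition 3 shows that the linear-plus-gradient form assumed by Stannat [12] is necessary for a bound on $\kappa_\Delta$ which is uniform in $\Delta$. For gradient drifts, $\Gamma>0$ is the convexity condition of [2]. Theorem 2 shows that this condition is both necessary and sufficient for dimension-free exponential contraction at all sampling intervals.

#### Example: affine drifts

Let $b$ have linear part $\beta$, whose eigenvalues have negative real parts. Then $\mathcal Q=\int\|\dot u-\beta u\|^2$, and Plancherel's theorem gives

$$
\sqrt\Gamma=\min_{\omega\in\mathbb R}\big\|(\mathrm i\omega I-\beta)^{-1}\big\|^{-1}.
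$$

This is the distance of $\beta$ to instability [13]. It is at least $\lambda_{\rm sig}$, and it is positive even when $\lambda_{\rm sig}\le0$.

#### Example: local perturbations of the Ornstein–Uhlenbeck process

Let $b(z)=-z+\epsilon\psi(z)$, with $\psi$ smooth and compactly supported and $\epsilon\ne0$ small. By synchronous coupling, the signal itself contracts at rate $1-O(|\epsilon|)$ for every $N$.

If $\psi$ is a gradient, then $\Gamma=1+O(|\epsilon|)$. The filter then contracts with constant $1$ at rate $1-O(|\epsilon|)$, although the drift need not be affine.

If $\psi$ is not a gradient, then $\nabla b-\nabla b^T$ is not constant, so $\Gamma=-\infty$. However small $\epsilon$ is, theorem 1 applies at all sufficiently small sampling intervals.

#### Example: a scalar drift

Let $b(z)=-z+\epsilon\sin z$ with $0<|\epsilon|<1$. This signal is reversible and strongly contractive, and its invariant law is strongly log-concave. Nevertheless $U''(z)=\epsilon z\sin z+O(1)$, so $\Gamma=-\infty$. Theorem 1 again applies for all sufficiently small $\Delta$.
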